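\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Nonlinear Non-Stationary Source Separation for Gaussian Signals from Blocks of Length Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear mixtures of non-stationary Gaussian signals can be separated from a growing number of blocks of fixed length. For nonlinear mixtures, the standard theory instead treats the distribution of each block as known. We show that two observations per block are enough. For an arbitrary continuous injective mixing map and unknown block-wise means and covariances, the unmixing map is identifiable on a window of the sample space, up to an affine transformation, from blocks of length two if and only if it is identifiable from blocks of all lengths. For centered independent sources we obtain a necessary and sufficient condition for separation, and the only indeterminacies are the order, signs and scales of the sources. Under this condition, a $\beta$-smooth unmixing map of $p$ sources is estimated from $K$ blocks at the rate $K^{-\beta/(2\beta+p)}$, uniformly over deterministic variance sequences that are bounded away from zero and infinity. The rate is optimal even when all the variances are known.
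\end{abstract}

\section{Introduction}\label{sec:intro}

In nonlinear blind source separation, a $p$-variate series $X_t$ is generated from $p$ latent signals $Z_t$ through
\begin{equation}\label{eq:model}
X_t=f(Z_t),\quad t\in\mathbb N,
\end{equation}
where the \textit{mixing map} $f:\R^p\to\R^p$ is unknown, continuous and injective. The aim is to recover the \textit{unmixing map} $g=f^{-1}$ from $X_1,\ldots,X_T$. This is impossible for independent and identically distributed observations \cite{HP}. Non-stationary source separation (NSS) obtains the missing information from changes in the source variances.

For linear $f$, the standard methods cut the series into $K$ blocks of length $s$ and jointly diagonalize their covariance matrices \cite{CC,PC}. Bachoc, Muehlmann, Nordhausen and Virta \cite{BMNV} developed a large-sample theory for one such method, NSS-JD, with $s$ fixed and $K\to\infty$. In their framework each block has its own parameters, none of which can be estimated consistently, as in the problem of Neyman and Scott \cite{NS}. They showed that the unmixing matrix is nevertheless estimated at the rate $K^{-1/2}$, already for $s=2$. Such a framework suits signals whose variances change quickly or at unknown times.

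The nonlinear theory has been built for the opposite situation. The identifiability results behind time-contrastive learning \cite{TCL} and its successors \cite{HST,iVAE,IEM} compare the distributions of individual blocks, which have to be learned from the data. Finite-sample bounds have been derived for contrastive learning with an observed auxiliary variable \cite{LF,Jiang}. In applications, however, the blocks are made small so that they can follow an unknown variance pattern \cite{SNT}. It is thus natural to ask whether a nonlinear mixture can be separated at all in the framework of \cite{BMNV}.

In that framework, what can be estimated is the law of a block averaged over the blocks. Existing results for such averaged laws use additional structure. They ask the sources to remain independent after averaging \cite{PCL,SNICA,SO}, which excludes variances that move together, or the parameters to follow a finite Markov chain \cite{HH}, or the mixing to be piecewise affine \cite{Kivva}. General results on mixtures use three observations per group and an injectivity assumption \cite{HS,VS}. Two observations suffice under an irreducibility assumption \cite{VS}, but this fails already for $N(0,1)$ and $N(0,2)$. The difficulty is that the averaged density of a pair is a Gram kernel, so that it determines the block densities only up to an isometry.

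Our first result is that the Gaussian form of the blocks removes this ambiguity, although it holds only in unknown coordinates. Under a rank condition, without which no block length would help, every map that reproduces the averaged law of the pairs makes almost every individual block Gaussian. Our second result is a Lipschitz version of the ensuing identifiability for centered sources. It leads to an estimator that attains the minimax rate of the problem with known variances.

The proof of the first result continues the isometry to complex arguments, in the spirit of Calabi's rigidity theorem \cite{Calabi}. The change of variables formula and some classical differential algebra \cite{Ros} then show that the log-likelihood ratios of the blocks are meromorphic, and Hadamard's factorization theorem makes them quadratic. Hadamard's theorem has been used for identifiability before, in deconvolution \cite{GLL,SNICA}. We treat the incidental parameters through a mixing distribution as in \cite{KW}, and our estimator is of the sieve minimum distance type \cite{AC}.

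Section \ref{sec:nss} presents the model and the estimator. Section \ref{sec:large} contains the assumptions and the main results, and Section \ref{sec:conclusion} discusses what remains open. All proofs are given in the appendices.

\section{Nonlinear non-stationary source separation}\label{sec:nss}

\subsection{Nonlinear NSS model}

We observe \eqref{eq:model} for $t\le T=Ks$, where $p\ge2$ and $s\ge2$ are fixed. To avoid assumptions on $f$ at infinity, we work on a \textit{window} $\Omega$, an open cube of any size whose closure lies in $f(\R^p)$. By an unmixing map we mean a continuous injection $\bar\Omega\to\R^p$.

Let $N_\theta$ be the Gaussian law on $\R^p$ with parameter $\theta=(\mu,\Sigma)$, and let $n_\theta$ be its density. Let $\cP$ be the set of probability distributions of $\theta$ under which the eigenvalues of $\Sigma$ are bounded away from zero. For $G\in\cP$ and an unmixing map $g$, define a measure on $\Omega^r$ by
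\[
P^{(r)}_{g,G}(A_1\times\cdots\times A_r)=\int\prod_{a=1}^rN_\theta(g(A_a))\,G(d\theta).
\]
It describes $r$ observations from a block whose parameter is drawn from $G$. For deterministic block parameters, $G$ is their empirical distribution.

Given the true $(g,G)$, we say that an unmixing map $\tilde g$ \textit{fits blocks of length} $s$ if, for some $\tilde G\in\cP$, we have $P^{(r)}_{\tilde g,\tilde G}=P^{(r)}_{g,G}$ for all $r\le s$. Equivalently, the two models give the same law to a block when observations outside the window are censored.

Let $\mathcal S_p$ be the set of $p\times p$ matrices with exactly one non-zero entry in each row and column. As in the linear case, $g$ cannot be distinguished from $Sg$ for $S\in\mathcal S_p$. We use the loss
\[
\ell(\tilde g,g)=\inf_{S\in\mathcal S_p}\sum_{j=1}^p\int_\Omega\left|(S\tilde g)_j^2-g_j^2\right|dx.
\]
The signs, which this loss ignores, are also recovered in Theorem \ref{thm:rate}.

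\subsection{Estimate of the unmixing map}\label{sec:est}

Fix $\beta>1$ and $M>1$. Let $\|\cdot\|_\beta$ be the H\"older norm on $\bar\Omega$, and put
\[
\mathcal F=\{g:\bar\Omega\to\R^p\,;\ \|g\|_\beta\le M,\ |g(x)-g(x')|\ge|x-x'|/M\text{ for all }x,x'\}.
\]
For centered independent sources we index the Gaussian laws by the vector $\tau$ of reciprocal variances. Let $\cP_0\subset\cP$ consist of the distributions of $\tau$ on $[1/M,M]^p$. Let $\mathcal H$ be the set of functions $\chi$ with compact support in $\Omega$ and $\|\chi\|_\beta\le1$. Under $(g,G)$, the regression of $\chi$ of one observation on another observation $x\in\Omega$ of the same block is
\[
R_{g,G}\chi(x)=\frac{\int n_\tau(g(x))\left\{\int_{g(\Omega)}\chi(g^{-1}(z))\,n_\tau(z)\,dz\right\}G(d\tau)}{\int n_\tau(g(x))\,G(d\tau)}.
\]
Divide $\Omega$ into $\lceil K^{1/(2\beta+p)}\rceil^p$ equal cubes. Let $\mathcal V_K$ be the set of functions that are bounded by one in absolute value, vanish outside $\Omega$, and are polynomials of degree less than $\beta$ on each cube. With $Y_i$ and $Y_i'$ the first and the last observation of block $i$, let $(\hat g_K,\hat G_K)$ be a measurable minimizer over $\mathcal F\times\cP_0$ of
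\begin{equation}\label{eq:est}
\sup_{\varphi\in\mathcal V_K,\ \chi\in\mathcal H}\ \frac1K\sum_{i=1}^K\varphi(Y_i)\left\{\chi(Y_i')-R_{g,G}\chi(Y_i)\right\}.
\end{equation}
It exists because the criterion is continuous, and $\mathcal F\times\cP_0$ is compact, for the product of the $C^1$ and weak topologies.

\section{Identifiability and large-sample properties}\label{sec:large}

\subsection{Assumptions}

The following conditions are used for the rate of convergence. The identifiability results of Section \ref{sec:ident} do not require them.

\begin{cond}\label{c:gauss}
The sources $Z^{(1)},\ldots,Z^{(p)}$ are independent centered Gaussian processes with variances in $[1/M,M]$.
\end{cond}
A constant mean can be absorbed into $f$. In contrast to \cite{BMNV}, the variances are bounded from below in all the blocks.

\begin{cond}\label{c:dep}
For a fixed $L$, blocks whose indices differ by at least $L$ are independent.
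\end{cond}
This is the finite dependency assumption of \cite{BMNV}.

Let $\tau_i$ be the vector of reciprocal variances at the first time point of block $i$, and let $G_K$ be the empirical distribution of $\tau_1,\ldots,\tau_K$. For $\delta>0$, let $\cP_\delta$ consist of those $G\in\cP_0$ under which all eigenvalues of the covariance matrix of $\tau$ are at least $\delta$.

\begin{cond}\label{c:rank}
For a fixed $\delta>0$, we have $G_K\in\cP_\delta$.
\end{cond}
This is a uniform version of the rank condition of \cite{TCL}. It requires at least $p+1$ different variance vectors, which is more than linear separation needs. Theorem \ref{thm:pairs}(b) shows that $\delta=0$ cannot be allowed. The distributions $G_K$ need not converge.

\begin{cond}\label{c:smooth}
The restriction of $g$ to $\bar\Omega$ belongs to $\mathcal F$.
\end{cond}

We do not assume that the variances are constant within the blocks. Departures from this, and from independence of the two ends of a block, enter the error bound through
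\[
\Delta_K=\frac1K\sum_{i=1}^K\sum_{j=1}^p\left\{\left|\mathrm{Var}\,Z^{(j)}_{s(i-1)+1}-\mathrm{Var}\,Z^{(j)}_{si}\right|+\left|\mathrm{Cov}\left(Z^{(j)}_{s(i-1)+1},Z^{(j)}_{si}\right)\right|\right\}.
\]

\subsection{Identifiability}\label{sec:ident}

We say that $G\in\cP$ has \textit{full rank} if, for some $z\in\R^p$, the distribution of $\Sigma^{-1}(z-\mu)$ under $G$ is not concentrated on an affine hyperplane. For centered independent sources, this means that the distribution of $\tau$ is not.

\begin{thm}\label{thm:pairs}
Let $g$ be an unmixing map and let $G\in\cP$.
\begin{itemize}
\item[(a)] If $G$ has full rank, then every $\tilde g$ that fits blocks of length two fits blocks of all lengths. More precisely, for $G$-almost every $\theta$ there is a $\tilde\theta$ such that $N_{\tilde\theta}(\tilde g(A))=N_\theta(g(A))$ for all Borel sets $A\subset\Omega$.
\item[(b)] If $G$ does not have full rank, then some $\tilde g$ that is not an affine function of $g$ fits blocks of all lengths.
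\item[(c)] For every $G$, some $\tilde g$ that is not an affine function of $g$ fits blocks of length one.
\end{itemize}
Consequently, blocks of length two determine $g$ up to an affine transformation if and only if blocks of all lengths do.
\end{thm}

The substance of the theorem is part (a). Parts (b) and (c) use measure-preserving maps in the manner of \cite{HP}. No differentiability is assumed, the means are unrestricted and the covariance matrices need not be diagonal. For independent sources we obtain the following.

\begin{cor}\label{cor:nss}
Let $G,\tilde G\in\cP$ be such that $\Sigma$ is diagonal and bounded under both, and let $P^{(2)}_{\tilde g,\tilde G}$ be proportional to $P^{(2)}_{g,G}$.
\begin{itemize}
\item[(a)] Assume that $\mu=0$ under both distributions and that $G$ has full rank. Then $\tilde g=Sg$ for some $S\in\mathcal S_p$, and $\tilde G$ is the corresponding image of $G$.
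\item[(b)] Assume that the constants and the functions $\log(n_\theta/n_{\theta'})$, with $\theta,\theta'$ in the support of $G$, span a space containing all linear functions. Assume also that no ratio of two source variances is $G$-almost surely constant. Then $\tilde g=Sg+b$ for some $S\in\mathcal S_p$ and $b\in\R^p$.
\end{itemize}
\end{cor}

Part (a) and Theorem \ref{thm:pairs}(b) show that full rank is necessary and sufficient for separating centered sources on a window. Part (b) deals with two further features of the model in \cite{BMNV}. The first is block-wise means: the spanning assumption holds if $(\tau_j,\tau_j\mu_j)_{j\le p}$ is not concentrated on a hyperplane of $\R^{2p}$, which is the condition of \cite{iVAE}. The second is serial correlation. A Gaussian pair with common mean $\mu$, common variance $\lambda$ and covariance $\kappa\in[0,\lambda)$ consists of two independent $N(m,\lambda-\kappa)$ variables, given $m\sim N(\mu,\kappa)$. Thus unknown non-negative correlations that vary between blocks and stay away from one are covered. The spanning assumption then holds automatically if, with positive probability, the correlations of all the sources are positive.

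\subsection{Consistency and rate of convergence}

Write $\epsilon_K=K^{-\beta/(2\beta+p)}$.

\begin{thm}\label{thm:rate}
Under Conditions \ref{c:gauss}--\ref{c:smooth},
\[
\E\,\ell(\hat g_K,g)\le C(\epsilon_K+\Delta_K),
\]
where $C$ depends only on $p,\beta,M,\delta,L$ and $\Omega$. If $\Delta_K\to0$, there are $\hat S_K\in\mathcal S_p$ such that $\sup_\Omega|\hat S_K\hat g_K-g|\to0$ in probability and, for every $\gamma>0$,
\[
\int_{\{x\in\Omega\,;\ \min_j|g_j(x)|\ge\gamma\}}|\hat S_K\hat g_K-g|\,dx=O_p(\epsilon_K+\Delta_K).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Assume that $M>\|\mathrm{id}\|_\beta$. Let the sources be serially independent and satisfy Condition \ref{c:gauss}, with any known variances. There is a $c>0$ such that, for all large $K$, every estimator $\tilde g_K$ based on $X_1,\ldots,X_T$ satisfies
\[
\sup_f\ \E\,\ell(\tilde g_K,g)\ge c\,\epsilon_K,
\]
where the supremum is over the mixing maps satisfying Condition \ref{c:smooth}.
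\end{thm}

Suppose that the two ends of each block are uncorrelated. If the variances are constant within blocks, then $\Delta_K=0$ however they change between blocks. If the variance functions have total variation $O(\sqrt T)$, for instance if they have that many jumps at unknown times, then $\Delta_K=O(\epsilon_K)$. In both cases the unknown variances have no effect on the rate. In particular, for serially independent sources the choice $s=2$ is then rate optimal.

\section{Conclusion}\label{sec:conclusion}

We have shown that separation from blocks of fixed length does not rely on linear mixing. For Gaussian signals, pairs identify the unmixing map on a window whenever longer blocks do, and for centered sources they give the optimal rate.

Several questions remain. Our rate is proved for constant means, whereas for varying means and correlated pairs we have proved only identifiability. The constant in Theorem \ref{thm:rate} comes from a compactness argument and is not explicit. The estimator uses $\beta$ and $M$, and we give no efficient algorithm for minimizing \eqref{eq:est}. Finally, Theorem \ref{thm:pairs}(b) concerns bounded windows, and we have not classified the cases of deficient rank in which the whole sample space identifies the sources.

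\appendix

\section{Organization of the proofs and notation}

Appendix \ref{app:ident} proves Theorem \ref{thm:pairs} and Corollary \ref{cor:nss}. Appendix \ref{app:stab} turns Corollary \ref{cor:nss}(a) into a Lipschitz bound. Appendix \ref{app:rate} proves Theorems \ref{thm:rate} and \ref{thm:lower}.

We write $Dh$ for a Jacobian matrix and $\sigma(z)=(z_1^2/2,\ldots,z_p^2/2)$. Continuous injections of open subsets of $\R^p$ into $\R^p$ are open maps, by invariance of domain. We use two classical facts about functions of one variable. First, if two non-zero entire functions of order at most $r$ have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most $r$ (Hadamard). Second, if a function and its exponential are both algebraic, the function is constant.

\begin{lem}\label{lem:sign}
Let $h$ be a continuous injection on a connected open set $O\subset\R^p$, with $\sigma(h(y))=\sigma(y)$. Then $h(y)=Sy$ for a fixed diagonal matrix $S$ of signs.
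\end{lem}
\begin{proof}
Around a point of $O$, take a small cube that meets only those coordinate hyperplanes that contain the point. On its intersection with an open orthant, $h$ is a fixed sign change. Consider two such pieces adjacent along $y_j=0$. Their signs agree in the coordinates $k\ne j$ by continuity. They agree in coordinate $j$ by injectivity, since otherwise mirror points would have the same image. The sign matrix is therefore locally constant, and so constant.
\end{proof}

\section{Identifiability}\label{app:ident}

Throughout this appendix, $O=\tilde g(\Omega)$ and $h=g\circ\tilde g^{-1}:O\to\R^p$.

\begin{lem}\label{lem:main}
Let $G,\tilde G\in\cP$, where $G$ has full rank, and let $P^{(2)}_{\tilde g,\tilde G}=c^2P^{(2)}_{g,G}$ with $c>0$. Then the measure $A\mapsto\mathrm{Leb}(h(A))$ has a continuous positive density $J$ on $O$. For $G$-almost every $\theta$,
\begin{equation}\label{eq:F}
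c\,J(y)\,n_\theta(h(y))=F_\theta(y),\quad y\in O,
\end{equation}
where $\log F_\theta$ is a real polynomial of degree at most two.
\end{lem}

\begin{proof}
\textit{Step 1: an isometry.} Let $k(z,z')=\int n_\theta(z)n_\theta(z')G(d\theta)$, and define $\tilde k$ likewise. Both are continuous and positive. With $\nu(A)=\mathrm{Leb}(h(A))$, the assumption reads
\[
\tilde k(y,y')\,dy\,dy'=c^2k(h(y),h(y'))\,\nu(dy)\,\nu(dy').
\]
Dividing by $k(h(y),h(y'))$ and integrating $y'$ over a closed ball shows that $\nu$ has a continuous positive density $J$. Hence
\begin{equation}\label{eq:gram}
\tilde k(y,y')=c^2J(y)J(y')\,k(h(y),h(y')),\quad y,y'\in O.
\end{equation}
Let $e_y\in L^2(\tilde G)$ be the function $\theta\mapsto n_\theta(y)$, and let $H$ be the closed span of $\{e_y;\ y\in O\}$. By \eqref{eq:gram} there is a linear isometry $V:H\to L^2(G)$ with $(Ve_y)(\theta)=cJ(y)n_\theta(h(y))$ for $y\in O$. We extend $V$ to complex scalars.

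\textit{Step 2: entire extensions.} The matrices $\Sigma^{-1}$ are bounded under $\tilde G$, and $|n_\theta(a+ib)|=n_\theta(a)\exp(b^\top\Sigma^{-1}b/2)$. Thus $y\mapsto e_y$ is an entire $L^2(\tilde G)$-valued function with $\|e_y\|\le C\exp(C\max_j|y_j|^2)$. Expand $e_y=\sum_\alpha c_\alpha(y-y_0)^\alpha$ at some $y_0\in O$. The coefficients are real and belong to $H$, so $e_y\in H$ for all $y\in\C^p$. Cauchy's estimate with radius $2r$ gives
\[
\Big\|\sum_\alpha|Vc_\alpha|\,r^{|\alpha|}\Big\|_{L^2(G)}\le2^pCe^{4Cr^2}.
\]
Multiply by $e^{-5Cr^2}$ and sum over $r\in\mathbb N$. It follows that, for almost every $\theta$, the series $F_\theta(y)=\sum_\alpha(Vc_\alpha)(\theta)(y-y_0)^\alpha$ is entire and
\begin{equation}\label{eq:growth}
|F_\theta(y)|\le C_\theta\exp(C'|y|^2),
\end{equation}
with $C'$ independent of $\theta$. For each $y\in\C^p$, the function $\theta\mapsto F_\theta(y)$ is a version of $Ve_y$. Using rational $y$ and continuity, we find a set $\Theta$ of full measure on which \eqref{eq:F} and \eqref{eq:growth} hold. It remains to show that $\log F_\theta$ is quadratic.

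By the rank assumption there are $\theta_0,\ldots,\theta_p\in\Theta$ for which the polynomial map $Q=(\log(n_{\theta_l}/n_{\theta_0}))_{l=1}^p$ has $\det DQ\not\equiv0$. Abbreviate $F_l=F_{\theta_l}$ and $n_0=n_{\theta_0}$. By \eqref{eq:F},
\[
\Phi:=Q\circ h=(\log(F_l/F_0))_{l=1}^p.
\]
As $h(O)$ is open, there is a ball $B\subset O$ such that $Q$ has an analytic inverse on $\Phi(B)$ with values in $h(B)$. On $B$, the map $h$ is therefore real analytic, and $|\det Dh|=J>0$. We can thus use $\Phi$ as a coordinate system on $B$.

\textit{Step 3: the log-likelihood ratios are meromorphic.} We work in the field of quotients of real analytic functions on $B$. Let $\mathcal M$ be the subfield of quotients of real entire functions, and let $\mathcal R=\R(h_1,\ldots,h_p)$. The derivations $\partial/\partial\Phi_l$ preserve $\mathcal M$, since $D\Phi$ has entries in $\mathcal M$. They preserve $\mathcal R$, since $\partial h/\partial\Phi=DQ(h)^{-1}$. By \eqref{eq:F},
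\[
\psi:=\log\frac{F_0}{c\,|\det D\Phi|}=\log n_0(h)-\log|\det DQ(h)|.
\]
So every $\Phi$-derivative of $\psi$ of order at least one belongs to $\mathcal M\cap\mathcal R$.

We claim that the $\Phi$-gradients of these derivatives span $\R^p$ at any $y\in B$. If not, they are all orthogonal to some $\kappa\ne0$, and by analyticity $\kappa\cdot\partial\psi/\partial\Phi$ is a constant $a$. Put $z_0=h(y)$, and let $z(t)$ be the local solution of
\begin{equation}\label{eq:curve}
Q(z(t))=Q(z_0)+t\kappa,\qquad z(0)=z_0.
\end{equation}
Its components are algebraic functions of $t$, and $\det DQ(z(t))$ is a constant multiple of $\exp\{\log n_0(z(t))-at\}$. The exponent is algebraic too, so it is constant. Hence
\begin{equation}\label{eq:curve2}
\det DQ(z(t))=\det DQ(z_0),\qquad\log n_0(z(t))=\log n_0(z_0)+at.
\end{equation}
In particular, $z(t)$ solves the polynomial differential equation $\dot z=\mathrm{adj}(DQ(z))\kappa/\det DQ(z_0)$. The maximal solution is analytic, so it satisfies \eqref{eq:curve} and \eqref{eq:curve2} throughout. In a direction of time in which $at\ge0$, it stays in the compact set $\{n_0\ge n_0(z_0)\}$, and so exists for all such times. But $Q(z(t))$ is then unbounded by \eqref{eq:curve}. This contradiction proves the claim.

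Thus $\mathcal M\cap\mathcal R$ contains $p$ functions with a non-zero Jacobian determinant. They are algebraically independent, and $\mathcal R$ has transcendence degree $p$, so every element of $\mathcal R$ is algebraic over $\mathcal M$. For $\theta\in\Theta$, the function $\Phi_\theta=\log(F_\theta/F_0)$ is a polynomial in $h$, and its partial derivatives with respect to $y$ are in $\mathcal M$. Let $\Phi_\theta^m+a_1\Phi_\theta^{m-1}+\cdots+a_m=0$ be its minimal equation over $\mathcal M$. Applying $\partial_j$ gives an equation over $\mathcal M$ of lower degree, whose leading coefficient $\partial_j(m\Phi_\theta+a_1)$ must vanish. So $m\Phi_\theta+a_1$ is constant, and $\Phi_\theta\in\mathcal M$.

\textit{Step 4: they are quadratic.} Write $\Phi_\theta$ as a quotient of entire functions, and take $y\in B$ at which the denominator does not vanish. Restrict all functions to a complex line $\{y+tv;\ t\in\C\}$ with $v\in\R^p$. There $\Phi_\theta$ is meromorphic and
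\[
\Phi_\theta'=F_\theta'/F_\theta-F_0'/F_0.
\]
The right side has only simple poles, whereas a pole of $\Phi_\theta$ would give a multiple pole on the left. So $\Phi_\theta$ is entire on the line and $F_\theta=e^{\Phi_\theta}F_0$ there. By \eqref{eq:growth} and Hadamard's theorem, $\Phi_\theta$ has degree at most two in $t$. Its third derivatives therefore vanish on a dense subset of $B$. It follows that $\Phi_\theta$ is a polynomial of degree at most two, and that $F_\theta=e^{\Phi_\theta}F_0$ on $\C^p$.

A zero $y\in\C^p$ of $F_0$ would now be a zero of every $F_\theta$, $\theta\in\Theta$. This is impossible because $\int|F_\theta(y)|^2G(d\theta)=\|e_y\|^2>0$. Hadamard's theorem, again on lines, shows that $\log F_0$ has degree at most two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
(a) We use Lemma \ref{lem:main} with $c=1$, and the notation of its proof. The equality of the measures $P^{(1)}$ says that $\langle e_y,1\rangle=\langle Ve_y,1\rangle$ for $y\in O$, and this extends to all elements of $H$. The constant $1$ belongs to $H$, being the limit of $\int_{|y|\le r}e_y\,dy$ as $r\to\infty$. Hence $\langle V1,1\rangle=1=\|V1\|$, so $V1=1$. Since $V\int_{|y|\le r}e_y\,dy$ is the function $\theta\mapsto\int_{|y|\le r}F_\theta(y)\,dy$, monotone convergence gives $\int_{\R^p}F_\theta=1$ almost surely. Thus $F_\theta$ is a Gaussian density $n_{\tilde\theta}$, and \eqref{eq:F} is the stated identity. By \eqref{eq:growth} for imaginary $y$, the inverse covariance matrices are uniformly bounded. The distribution of $\tilde\theta$ therefore belongs to $\cP$, and with it $\tilde g$ fits blocks of all lengths.

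(b) Fix $\theta_0$ in the support of $G$, and put $Q_\theta=\log(n_\theta/n_{\theta_0})$ for $\theta$ in the support. The maximum $r$ over $z$ of the rank of $\{\nabla Q_\theta(z)\}_\theta$ is less than $p$. Choose $r$ of these functions with independent gradients at some point, and add linear functions to obtain $q_1,\ldots,q_{p-1}$ with independent gradients there. Define a vector field $\xi_0$ by $v\cdot\xi_0=\det(v,\nabla q_1,\ldots,\nabla q_{p-1})$ for all $v$. It is polynomial, non-zero, divergence free and orthogonal to every $\nabla Q_\theta$. So $\xi=\xi_0/n_{\theta_0}$ satisfies $\mathrm{div}(n_\theta\xi)=0$ for every $\theta$ in the support. Its flow $h_t$ is defined on $g(\bar\Omega)$ for small $t$ and preserves all these $N_\theta$. As $\xi$ is not affine on any open set, some $h_t$ is not affine. Take $\tilde g=h_t\circ g$ and $\tilde G=G$.

(c) Take a non-zero smooth $\psi$ with compact support in $g(\Omega)$, and argue as in (b) with the field $(\partial_2\psi,-\partial_1\psi,0,\ldots,0)/\int n_\theta\,G(d\theta)$. Its flow preserves $\int N_\theta\,G(d\theta)$.
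\end{proof}

For centered independent sources, define
\[
\cL_G(v)=(2\pi)^{-p}\int\tau_1\cdots\tau_p\,e^{-\tau\cdot v}\,G(d\tau),\quad\text{so that}\quad k(z,z')=\cL_G(\sigma(z)+\sigma(z')).
\]

\begin{proof}[Proof of Corollary \ref{cor:nss}]
(a) The function $y\mapsto e_y$ is even in each coordinate, hence so is almost every $F_\theta$. Thus $\log F_\theta$ is affine in $v=\sigma(y)$. Taking \eqref{eq:F} for $p+1$ affinely independent values of $\tau$, we find that $\sigma(h(y))=Bv+b$ on $O$ for a matrix $B$ and a vector $b$, and that $\log J$ is affine in $v$. On an open set where no coordinate of $y$ or $h(y)$ vanishes,
\[
J^2=(\det Dh)^2=(\det B)^2\prod_{j=1}^p\frac{v_j}{(Bv+b)_j}.
\]
The exponential of an affine function is rational only if it is constant. By unique factorization of polynomials, $b=0$ and $B\in\mathcal S_p$. Lemma \ref{lem:sign} now gives $\tilde g=Sg$. After this change of coordinates, \eqref{eq:gram} says that $\cL_{\tilde G}$ is proportional to $\cL_G$ on an open set, so $\tilde G=G$.

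(b) The assumption implies full rank. The span in it is finite-dimensional, so it is unchanged if the support is replaced by a subset of full measure. By Lemma \ref{lem:main}, each $h_j$ is a polynomial of degree at most two. By \eqref{eq:F}, the polynomial $(\det Dh)^2$ is then the exponential of a polynomial, hence constant. So $\log n_{\theta_0}(h)$ has degree at most two, and the definiteness of its quadratic form forces $h(y)=By+b$. By analyticity \eqref{eq:gram} holds on $\R^{2p}$, and integration gives $c=1$.

Let $d$ and $\tilde d$ be the differences of the two source vectors of a block under $G$ and $\tilde G$. Then $\tilde d$ has the law of $B^{-1}d$, and $d\sim N(0,2\Sigma)$ given $\theta$. We use the contrast of \cite{PC}. Hadamard's determinant inequality gives
\[
\sum_j\E\log\tilde d_j^2\ge\sum_j\E\log d_j^2-2\log|\det B|,
\]
with equality only if $B^{-1}\Sigma B^{-\top}$ is $G$-almost surely diagonal. Exchanging the two models gives the reverse inequality, so equality holds. The columns of $B$ are therefore eigenvectors of $\Sigma\Sigma_0^{-1}$ for all $\Sigma,\Sigma_0$ in a set of full measure. By the assumption on the variance ratios, each column has a single non-zero entry.
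\end{proof}

\section{Stability}\label{app:stab}

For $G\in\cP_\delta$, write $\cL=\cL_G$ and $\Lambda=\log\cL$. On all of $\R^p$ we have $\partial_j\Lambda<0$, and the Hessian $\nabla^2\Lambda$ is positive definite, being the covariance matrix of $\tau$ under a distribution equivalent to $G$. We first solve the linearized identifiability problem.

\begin{lem}\label{lem:lin}
Let $G\in\cP_\delta$, let $U\subset(0,\infty)^p$ be an open cube, and let $w:U\to\R^p$ be smooth. Put $d(v)=\sum_j\{\partial_jw_j(v)-w_j(v)/(2v_j)\}$. Assume that, for all $a,v\in U$ and all $j$,
\begin{equation}\label{eq:lin}
\nabla\Lambda(a+v)\cdot\{\partial_jw(a)-\partial_jw(v)\}+\partial_jd(a)-\partial_jd(v)=0.
\end{equation}
Then $w(v)=\Gamma v$ for a diagonal matrix $\Gamma$.
\end{lem}

\begin{proof}
\textit{Step 1: extension to $\R^p$.} Consider the linear space of smooth $(d^1,w^1,d^2,w^2)$ on $U$ such that
\[
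\nabla\Lambda(a+v)\cdot\{w^1(a)+w^2(v)\}+d^1(a)+d^2(v)=0.
\]
Suppose that $(d^2,w^2)$ and its first derivatives vanish at a point $v_0$. Differentiation in $v$ gives $\nabla^2\Lambda(a+v_0)w^1(a)=0$, so $w^1=0$ and $d^1=0$. By symmetry $w^2$ and $d^2$ vanish too. The space is thus finite-dimensional. It is invariant under applying $\partial_j$ to $(d^1,w^1)$ and $-\partial_j$ to $(d^2,w^2)$, and by \eqref{eq:lin} it contains $(\partial_jd,\partial_jw,-\partial_jd,-\partial_jw)$.

Hence the derivatives of all orders of $(d,w)$ span a finite-dimensional space. A basis of it solves a first order system with constant coefficients. So $d$ and the $w_j$ are finite sums of polynomials times exponentials, say $w_j=\sum_\alpha P_{\alpha,j}(v)e^{\alpha\cdot v}$ with $\alpha\in\C^p$. Distinct exponentials are linearly independent over the rational functions, so the definition of $d$ shows that each $\sum_jP_{\alpha,j}/v_j$ is a polynomial. Multiplying by $v_1\cdots v_p$ and setting $v_j=0$, we see that $v_j$ divides $P_{\alpha,j}$. We extend $d$ and $w$ analytically to $\R^p$. Then $w_j$ vanishes where $v_j=0$, and \eqref{eq:lin} gives a function $q$ such that
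\begin{equation}\label{eq:lin2}
\nabla\Lambda(a+v)\cdot\{w(a)+w(v)\}+d(a)+d(v)=q(a+v),\quad a,v\in\R^p.
\end{equation}

\textit{Step 2: the axes.} On the $j$th axis all $w_k$ with $k\ne j$ vanish. Let $l$ be the restriction of $\cL$ to this axis, an entire function of order at most one, and let $\lambda=l'/l$. If $l$ had finitely many zeros, Hadamard's theorem would give $\lambda$ the same limit at $\pm\infty$. But $\lambda$ is strictly increasing on $\R$. So $\lambda$ has infinitely many poles, and its product with a non-zero polynomial is never entire.

Write the restrictions of $w_j$ and $d$ as $\sum_\alpha A_\alpha(x)e^{\alpha x}$ and $\sum_\alpha B_\alpha(x)e^{\alpha x}$, with polynomials $A_\alpha,B_\alpha$ and $A_\alpha(0)=0$. Take the points $x$ and $y-x$ of the axis in \eqref{eq:lin2}. The right side does not depend on $x$, so for $\alpha\ne0$ the coefficient of $e^{\alpha x}$ on the left vanishes:
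\[
\lambda(y)\{A_\alpha(x)+A_{-\alpha}(y-x)e^{-\alpha y}\}+B_\alpha(x)+B_{-\alpha}(y-x)e^{-\alpha y}=0.
\]
Putting $x=y$ shows that $\lambda A_\alpha$ is entire, so $A_\alpha=0$. Thus $w_j=A_0$ on the axis. Differentiating \eqref{eq:lin2} in $x$ at $x=y$ shows that $\lambda(y)\{A_0'(y)-A_0'(0)\}$ is entire. So $A_0(x)=\Gamma_{jj}x$ for a constant $\Gamma_{jj}$, and then \eqref{eq:lin2} shows that $d$ is affine on the axis.

\textit{Step 3: induction on the dimension.} Subtract $\Gamma v$ from $w$, and subtract from $d$ the affine function that agrees with it on the axes. Equation \eqref{eq:lin2} persists with a new $q$, and $(d,w)$ now vanishes on the axes. Suppose that it vanishes on all coordinate subspaces of dimension $m-1\ge1$, and let $E$ be one of dimension $m$. Every point of $E$ is a sum of two points of smaller coordinate subspaces, so $q=0$ on $E$. For $a\in E$ and $v$ on an axis of $E$, we obtain $\nabla\Lambda(a+v)\cdot w(a)+d(a)=0$. Differentiation at $v=0$ shows that $\nabla^2\Lambda(a)w(a)$ is orthogonal to $E$. Since $w(a)\in E$, we get $w(a)=0$ and then $d(a)=0$.
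\end{proof}

\begin{thm}\label{thm:stab}
There is a constant $C$ such that, for all $g,\tilde g\in\mathcal F$, $G\in\cP_\delta$ and $\tilde G\in\cP_0$,
\[
\ell(\tilde g,g)\le C\rho,\quad\text{where}\quad\rho=\sup_{\chi\in\mathcal H}\|R_{\tilde g,\tilde G}\chi-R_{g,G}\chi\|_{L^1(\Omega)}.
\]
\end{thm}

\begin{proof}
\textit{Step 1: normalization.} Otherwise there are sequences $(g_n,G_n)$ and $(\tilde g_n,\tilde G_n)$ with $\ell_n>0$ and $\rho_n/\ell_n\to0$. As $\ell_n$ is bounded, $\rho_n\to0$. By compactness we may assume that the sequences converge to $(g,G)$ and $(g^*,G^*)$, with $G\in\cP_\delta$. The limits have the same operator $R$, that is, the same conditional density of $x'$ given $x$ on $\Omega^2$. The ratio of their pair densities is then a function of $x$ alone. Being symmetric, it is constant. Corollary \ref{cor:nss}(a) shows that the two limits differ by an element of $\mathcal S_p$.

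Transforming $(\tilde g_n,\tilde G_n)$ by an element of $\mathcal S_p$ changes neither $\rho_n$ nor $\ell_n$. Using a convergent sequence of such transformations, we arrange that $\tilde g_n\to g$ in $C^1$, that $\tilde G_n\to G$ with supports in a fixed compact set, and that
\[
w_n=\sigma\circ\tilde g_n-\sigma\circ g_n
\]
has integral zero over $\Omega$. Write $u_n=\sigma\circ g_n$ and $u=\sigma\circ g$. Let $R_n,\tilde R_n$ be the two regression operators and $m_n,\tilde m_n$ their denominators. Choose $c_n\to1$ so that $b_n=1-c_n\tilde m_n/m_n$ has integral zero. Then $\bw_n=(b_n,w_n)$ tends to zero uniformly, and $t_n=\|\bw_n\|_{L^1}$ satisfies $\ell_n=O(t_n)$. In particular $\rho_n=o(t_n)$. The functions $A_n=c_n\cL_{\tilde G_n}-\cL_{G_n}$ tend to zero locally uniformly, with all their derivatives.

\textit{Step 2: expansion.} By a \textit{patch} we mean an open cube $U$ with closure in $(0,\infty)^p$, together with a branch $\zeta$ of $\sigma^{-1}$ such that $\zeta(\bar U)\subset g(\Omega)$. For large $n$, the set $\zeta(\bar U)$ also lies in $g_n(\Omega)\cap\tilde g_n(\Omega)$. The sets $g^{-1}(\zeta(U))$ cover $\Omega$ up to a null set, and $u$ is a coordinate system on each of them.

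Let $\omega(v)=\prod_j(2v_j)^{-1/2}=|\det D\zeta(v)|$. For $\eta\in C_c^\infty(U)$, write $(A\star\eta)(a)=\int A(a+v)\eta(v)\,dv$. Let $\chi_n=(\eta/\omega)\circ u_n$ on $g_n^{-1}(\zeta(U))$, and $\chi_n=0$ elsewhere. This is a fixed smooth function of $g_n$, so it belongs to a fixed multiple of $\mathcal H$. With $\bar w_n=w_n\circ\tilde g_n^{-1}\circ\zeta$, the substitution $z=\zeta(v)$ gives, for large $n$,
\begin{align*}
m_nR_n\chi_n&=(\cL_{G_n}\star\eta)(u_n),\\
\tilde m_n\tilde R_n\chi_n&=\int_U(\eta/\omega)(v-\bar w_n(v))\,\omega(v)\,\cL_{\tilde G_n}(u_n+w_n+v)\,dv.
\end{align*}
The function
\[
c_n\tilde m_n(\tilde R_n-R_n)\chi_n=c_n\tilde m_n\tilde R_n\chi_n-(1-b_n)m_nR_n\chi_n
\]
has $L^1$ norm $o(t_n)$. We expand it to first order in $w_n$ and $\bar w_n$, and replace the coefficients of $b_n,w_n,\bar w_n$ by their limits. As $\|\bar w_n\|_{L^1}=O(t_n)$, the error at $x$ is $o(1)(|\bw_n(x)|+t_n)$, uniformly in $x$. With $\mathbf L=(\cL,\nabla\cL)$, we obtain
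\begin{equation}\label{eq:exp}
F_{n,\eta}+t_n^{-1}\bw_n\cdot(\mathbf L\star\eta)(u)-H_{n,\eta}(u)\to0\quad\text{in }L^1(\Omega),
\end{equation}
where
\[
F_{n,\eta}=t_n^{-1}(A_n\star\eta)(u_n),\qquad H_{n,\eta}(a)=t_n^{-1}\int_U\omega\,\bar w_n\cdot\nabla(\eta/\omega)\,\cL(a+v)\,dv.
\]

\textit{Step 3: compactness.} The functions $H_{n,\eta}$ are bounded in $C^1$ on compact sets. So \eqref{eq:exp} shows that $F_{n,\eta}$ is bounded in $L^1$, for every $\eta$. Integration by parts gives
\begin{equation}\label{eq:grad}
\nabla F_{n,\eta}=-\sum_jF_{n,\partial_j\eta}\nabla u_{n,j}.
\end{equation}
Hence $F_{n,\eta}$ is bounded in the Sobolev space $W^{1,1}(\Omega)$, and it is relatively compact in $L^1$ by the Rellich--Kondrachov theorem. Take a non-zero $\eta_0\ge0$ and put $\eta_l=-\partial_l\eta_0$. The matrix with rows $\mathbf L\star\eta_l$, $l=0,\ldots,p$, is
\begin{equation}\label{eq:matrix}
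\begin{pmatrix}\cL&\nabla\cL^\top\\ \nabla\cL&\nabla^2\cL\end{pmatrix}\star\eta_0,
\end{equation}
which is positive definite everywhere. Solving \eqref{eq:exp} for $\bw_n/t_n$, we find a subsequence that converges in $L^1$ to some $\bw=(b,w)$ with
\begin{equation}\label{eq:norm}
\|\bw\|_{L^1}=1,\qquad\int_\Omega\bw=0.
\end{equation}

\textit{Step 4: the limit vanishes.} For every patch and every $\eta$, changing variables back to $x$ shows that $H_{n,\eta}$ converges locally uniformly. Its limit $H_\eta$ is smooth, and is given by the same integral with $w\circ g^{-1}\circ\zeta$ in place of $\bar w_n/t_n$. Thus $F_{n,\eta}$ converges in $L^1$ to
\[
F_\eta=H_\eta(u)-\bw\cdot(\mathbf L\star\eta)(u),
\]
and \eqref{eq:grad} holds in the limit. In particular $F_\eta\in W^{1,1}(\Omega)$. In the coordinate $u$ of any patch we have $\partial_jF_\eta=-F_{\partial_j\eta}$, so $F_\eta$ has weak derivatives of all orders and is smooth there. Inverting \eqref{eq:matrix}, we see that $\bw\in W^{1,1}(\Omega)$ and that $\bw$ is smooth in the coordinate of each patch.

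Take two patches $U_1,U_2$. Let $b^i,w^i$ be $b,w$ in their coordinates, and put $d^i=\mathrm{div}(\omega w^i)/\omega$. This is the function associated with $w^i$ in Lemma \ref{lem:lin}. For $a\in U_1$ and $\eta\in C_c^\infty(U_2)$, integration by parts in $H_\eta$ gives
\[
F_\eta(a)=-\int\eta(v)\,\cL(a+v)\left[\nabla\Lambda(a+v)\cdot\{w^1(a)+w^2(v)\}+b^1(a)+d^2(v)\right]dv.
\]
The relation $\partial_jF_\eta=-F_{\partial_j\eta}$, for all $\eta$, says that $\partial/\partial a_j-\partial/\partial v_j$ annihilates the bracket:
\begin{equation}\label{eq:two}
\nabla\Lambda(a+v)\cdot\{\partial_jw^1(a)-\partial_jw^2(v)\}+\partial_jb^1(a)-\partial_jd^2(v)=0.
\end{equation}
For equal patches, taking $a=v$ gives $\nabla b^1=\nabla d^1$, so \eqref{eq:two} becomes \eqref{eq:lin}. By Lemma \ref{lem:lin}, on each patch $w=\Gamma u$ with $\Gamma$ diagonal, and $d$ and $b$ are constant. For two different patches, \eqref{eq:two} now reads $(\Gamma^1_{jj}-\Gamma^2_{jj})\partial_j\Lambda=0$, so $\Gamma$ does not depend on the patch. As $\int w=0$, we get $w=0$. Finally, $b\in W^{1,1}(\Omega)$ has gradient zero almost everywhere and integral zero, so $b=0$. This contradicts \eqref{eq:norm}.
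\end{proof}

\section{Rate of convergence}\label{app:rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Each $R_{\tilde g,\tilde G}\chi$ is the composition of $\tilde g$ with a function whose derivatives of each order are uniformly bounded on compact sets. Hence $\|R_{\tilde g,\tilde G}\chi\|_\beta\le C_1$ on $\mathcal F\times\cP_0\times\mathcal H$. Let $\mathbb P_K$ be the empirical law of the pairs $(Y_i,Y_i')$, and let $\bar P$ be the image under $f\times f$ of $\int N_\tau\otimes N_\tau\,G_K(d\tau)$. Put
\[
\xi_K=\sup\left|\int\varphi(x)\{\chi(x')-r(x)\}\,d(\mathbb P_K-\bar P)\right|,
\]
with the supremum over $\varphi\in\mathcal V_K$, $\chi\in\mathcal H$ and $\|r\|_\beta\le C_1$. We first show that
\begin{equation}\label{eq:xi}
\E\,\xi_K\le C(\epsilon_K+\Delta_K).
\end{equation}
By Pinsker's inequality, the total variation distance between a centered Gaussian law and $N_\tau\otimes N_\tau$ is at most a constant times the distance between their covariance matrices. So we may replace $\bar P$ by $\E\,\mathbb P_K$ at the cost $C\Delta_K$. A H\"older ball has an $\epsilon$-net in the supremum norm of log-cardinality at most $C\epsilon^{-p/\beta}$ \cite[Theorem 2.7.1]{VW}. For $\epsilon=\epsilon_K$ this bound is $CK\epsilon_K^2$, and restricting $\chi$ and $r$ to such nets costs $C\epsilon_K$. The set $\mathcal V_K$ is the unit ball of a normed space of dimension at most $CK\epsilon_K^2$. By linearity, the supremum over it is at most twice the maximum over a $1/2$-net, whose log-cardinality is also at most $CK\epsilon_K^2$. Each remaining average splits into $L$ sums of independent bounded centered terms. By Hoeffding's lemma and H\"older's inequality it is sub-Gaussian with variance parameter $C/K$. The expected maximum is therefore at most $C\epsilon_K$, which proves \eqref{eq:xi}.

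The first marginal of $\bar P$ has a density $\pi$ on $\Omega$ that is bounded above and below by positive constants. The criterion \eqref{eq:est} at $(\tilde g,\tilde G)$ is within $\xi_K$ of
\[
\sup_{\varphi,\chi}\int_\Omega\varphi\,(R_{g,G_K}\chi-R_{\tilde g,\tilde G}\chi)\,\pi\,dx.
\]
This quantity vanishes at $(g,G_K)$, so at $(\hat g_K,\hat G_K)$ it is at most $2\xi_K$. Fix $\chi$ and let $r=R_{g,G_K}\chi-R_{\hat g_K,\hat G_K}\chi$. Its piecewise Taylor polynomial $r_0$ satisfies $\|r-r_0\|_\infty\le C\epsilon_K$. On each cube of the partition, let $\varphi$ be $r_0$ divided by the supremum of $|r_0|$ on that cube, with $0/0=0$. Equivalence of norms for polynomials of bounded degree gives $\|r_0\|_{L^1}\le C\int\varphi r_0\pi$. Hence $\|r\|_{L^1}\le C(\xi_K+\epsilon_K)$, uniformly in $\chi$. Theorem \ref{thm:stab} and \eqref{eq:xi} give the first claim.

For the remaining claims, let $\tilde g_n\in\mathcal F$ and $S_n\in\mathcal S_p$ satisfy $\sigma(S_n\tilde g_n)\to\sigma(g)$ in $L^1$. The integrals $\int\tilde g_j^2$ are bounded away from zero and infinity on $\mathcal F$, hence so are the moduli of the non-zero entries of $S_n$. Every subsequence of $S_n\tilde g_n$ thus has a further subsequence converging uniformly to a continuous injection $g^*$ with $\sigma(g^*)=\sigma(g)$. By Lemma \ref{lem:sign}, $g^*$ is a fixed sign change of $g$. Now choose $\hat S_K$ to attain the infimum in $\ell$ within $\epsilon_K$, with the signs that minimize $\sup_\Omega|\hat S_K\hat g_K-g|$. This supremum then tends to zero in probability. Where $|g_j|\ge\gamma$ and $y=(\hat S_K\hat g_K)_j$ has the sign of $g_j$, we have $|y-g_j|\le|y^2-g_j^2|/\gamma$, which gives the last claim.
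\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose disjoint cubes $\Omega_0,\Omega_1\subset\Omega$, with $|x_1|$ bounded away from zero on $\Omega_1$. Let $r=K^{-1/(2\beta+p)}$, and place $m\asymp r^{-p}$ disjoint balls of radius $r$ in $\Omega_1$. Fix a smooth $\psi\ge0$ with $\psi(0)=1$ that vanishes on $[1/4,\infty)$, and a small $\kappa>0$. For $\alpha\in\{0,1\}^m$, let $g_\alpha$ be the identity except in the balls with $\alpha_i=1$. In such a ball, with $y$ the position relative to its center, $g_\alpha$ rotates $(y_1,y_2)$ by the angle $\vartheta=\kappa r^{\beta-1}\psi(|y|^2/r^2)$.

Each $g_\alpha$ is a volume-preserving diffeomorphism of $\R^p$, with $\|g_\alpha-\mathrm{id}\|_\beta\le C\kappa$ and $\|g_\alpha-\mathrm{id}\|_\infty\le C\kappa r^\beta$. For small $\kappa$ it satisfies Condition \ref{c:smooth}. Under $f=g_\alpha^{-1}$, an observation has density $n_\tau\circ g_\alpha$, whose $\chi^2$ divergence from $n_\tau$ is at most $C\kappa^2r^{2\beta}$. The Kullback--Leibler divergence of the whole sample from its law under $\alpha=0$ is thus at most $CKs\kappa^2r^{2\beta}\le C'\kappa^2m$.

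By the Varshamov--Gilbert bound, there are at least $2^{m/8}$ words $\alpha$, including zero, with pairwise Hamming distances at least $m/8$. By Fano's inequality, for small $\kappa$ and large $K$, any rule for choosing among them errs with probability at least $1/2$ under one of them \cite[Lemma 2.9 and Corollary 2.6]{Tsy}.

In a rotated ball, the first coordinate moves by $(\cos\vartheta-1)y_1-y_2\sin\vartheta$. By symmetry in $y_2$, the integral of its absolute value is at least $\int|y_2\sin\vartheta|\ge c\kappa r^{\beta+p}$. Distinct words $\alpha,\alpha'$ therefore satisfy
\begin{equation}\label{eq:sep}
\|g_{\alpha,1}^2-g_{\alpha',1}^2\|_{L^1}\ge c\kappa r^\beta=c\kappa\epsilon_K.
\end{equation}
Suppose that $\ell(\tilde g,g_\alpha)$ and $\ell(\tilde g,g_{\alpha'})$ are both less than $t$. The component of $\tilde g$ that is matched with $g_{\alpha,1}$ is also matched with some $g_{\alpha',k}$. So $\|g_{\alpha,1}^2-\lambda g_{\alpha',k}^2\|_{L^1}\le(1+\lambda)t$ for some $\lambda>0$. Both maps are the identity on $\Omega_0$, so for small $t$ this forces $k=1$ and $|\lambda-1|\le Ct$. The left side of \eqref{eq:sep} is then at most $Ct$. Consequently, for a small $c'>0$, an estimate has loss below $c'\epsilon_K$ for at most one word. Under some word, its loss is therefore at least $c'\epsilon_K$ with probability at least $1/2$.
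\end{proof}

\end{document}
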